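# Bidding Bubbles in Savings Circles: Tie-Breaking, Disclosure, and the Price of Anarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bidding rotating savings and credit association (rosca), members compete for a pot at each meeting, and the winner's payment is shared among the others. Welfare analyses of roscas usually pass over two procedural details: how ties are broken, and whether losing bids are disclosed. We show that these details decide whether a first-price rosca has a constant price of anarchy. We consider $n$ quasilinear participants whose values are non-increasing over time, and we allow overbidding. If all bids are disclosed and ties are settled by a lottery among the first $d$ tied bidders on an announced list, then the Bayes-Nash price of anarchy for independent types is $\Theta(\sqrt d)$. It is therefore constant when ties are broken by seniority, but $\Theta(\sqrt n)$ when all tied bidders draw lots. The lower bound holds for subgame-perfect equilibria with full information. If only winners and prices are disclosed, the price of anarchy is below $6.89$ for every $d$, even with correlated types.

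## 1 Introduction

A rosca is a group whose members pay into a common pot at regular meetings and take turns collecting it. Many groups decide the order by auction. The highest bidder among those still waiting takes the pot, and the bid is returned to the other members as a rebate. Members with urgent needs thereby pay interest to members who can wait. Economists have studied this institution since the work of Besley, Coate, and Loury (1993); Appendix A discusses the literature further.

Abebe, Eck, Ikeokwu, and Taggart (2022) began the worst-case analysis of roscas. They identified rebates as the main obstacle. In an ordinary auction, expected payments cannot exceed equilibrium welfare. In a rosca the money circulates, so prices could be high while little value is created. For first-price roscas, they bound total payments by $e$ times the welfare and deduce a price of anarchy of at most $(2e+1)e/(e-1)\approx10.18$. Their proof assumes full information and follows one deterministic sequence of winners and prices. They leave open whether the payment bound extends to incomplete information.

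Their model does not say what happens when two members bid the same amount. Drawing lots is an obvious answer, since many roscas allocate every pot that way. This work asks whether the answer matters: *can a savings circle lose most of its welfare by settling ties with a fair lottery?*

It can, if losing bids are disclosed. Suppose that many members with no use for an early pot all bid the same high price. Each is unlikely to win, and each one's expected payment is almost cancelled by their expected rebate. A small future reward then suffices to keep them bidding, and the members who need the pot are priced out. We call such an outcome a *bubble*.

We measure the effect by the *lottery size* $d$, the largest number of tied bidders admitted to a draw. For quasilinear participants with non-increasing values, we prove the following bounds on the Bayes-Nash price of anarchy. None requires a no-overbidding assumption.

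| Disclosed after each round | Seniority ($d=1$) | Lottery size $d$ | Full lottery ($d=n$) |
|---|---|---|---|
| Winner and price (arbitrary types) | $<6.89$ | $<6.89$ | $<6.89$ |
| All bids (independent types) | $O(1)$ | $\Theta(\sqrt d)$ | $\Theta(\sqrt n)$ |

For the full lottery, the price of anarchy in the second row lies between $(\lfloor\sqrt n\rfloor-1)/2$ and $4\sqrt n+8$. The constant guarantee of Abebe et al. thus does not extend to all equilibria with random outcomes, even under full information and subgame perfection. We also answer their question about payments. With losing bids hidden, their factor $e$ holds for every prior. With all bids disclosed and independent types, the right factor is $\Theta(\sqrt d)$.

To relate welfare to payments, we use deviations due to Syrgkanis and Tardos (2012). The new ingredients are the payment bounds and the bubble that matches them. For independent types, the results suggest two simple remedies. A circle can keep losing bids private. Or it can draw its lots *before* the bidding and announce the resulting order, which treats members symmetrically and has $d=1$.

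## 2 Model and Preliminaries

We use the quasilinear model of Abebe et al. (2022). There are $n\ge2$ participants and $n$ rounds, and each participant wins exactly one pot. Write $m=n-1$. Participant $i$ has value $v_i^t$ for winning in round $t$, where
$$v_i^1\ge v_i^2\ge\dots\ge v_i^n\ge0.$$
Utility is value, minus payment, plus rebates. The fixed contributions to the pot do not affect incentives and are omitted.

Participant $i$ privately knows a *type* $\theta_i$, which contains their values and any other private signals or coin flips. Types are drawn from a common prior under which values have finite means. Full information is the case where the values are fixed and the types contain only independent coin flips.

### 2.1 Ties and Disclosure

Let $A_t$ be the set of participants who have not won before round $t$, so $|A_t|=n-t+1$.

**Definition 1.** A *first-price rosca with lottery size* $d\in\{1,\dots,n\}$ runs round $t$ as follows.

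1. A priority list of $A_t$ is announced. It may be fixed in advance, or chosen using the public history and fresh randomness.
2. Each $i\in A_t$ simultaneously submits a bid $b_i^t\ge0$. The price $p_t$ is the highest bid.
3. The *shortlist* consists of the first $d$ highest bidders on the list, or all highest bidders if there are fewer than $d$. The winner is drawn uniformly from the shortlist.
4. The winner pays $p_t$. Every other participant, including each past winner, receives $p_t/m$.

**Definition 2.** A rosca is *closed* if it discloses only the winner and the price after each round. It is *open* if it also discloses each participant's bid.

Let $H_t$ be the public history when the bids of round $t$ are placed, including that round's list. A strategy for $i$ maps $(\theta_i,H_t)$ to a bid. By an *equilibrium* we mean a Bayes-Nash equilibrium with finite expected payments, so that expected utilities are defined. Since types include coin flips, this covers mixed strategies.

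### 2.2 Welfare and Payments

Fix an equilibrium. Let $\tau_i$ be the round in which $i$ wins, and let $y_t$ be the winner's value in round $t$. Define
$$Y=\sum_t y_t,\qquad W=\mathbb E[Y],\qquad R_t=\mathbb E\Big[\sum_{s\ge t}p_s\Big],\qquad R=R_1.$$
Payments and rebates cancel, so $W$ is also the sum of the expected utilities. Let $t_i^*(\theta)$ be $i$'s round in a value-maximizing schedule, and let $\mathrm{OPT}=\mathbb E[\sum_i v_i^{t_i^*}]$. The *price of anarchy* (PoA) is the supremum of $\mathrm{OPT}/W$ over priors and equilibria.

We use the random bid of Syrgkanis and Tardos (2012). Let $\alpha$ have density $1/(1-\alpha)$ on $[0,1-1/e]$. Integrating gives, for all $v,p\ge0$,
$$\mathbb E_\alpha\big[(1-\alpha)\,v\,\mathbf 1\{\alpha v>p\}\big]\ \ge\ (1-1/e)\,v-p. \tag{1}$$

**Roadmap.** Section 3 proves the upper bounds, first for closed and then for open roscas. Section 4 constructs the bubbles. Section 5 lists open questions. Deferred proofs appear in Appendix B.

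## 3 Welfare Guarantees

We follow the two-step plan of Abebe et al. (2022). The first step bounds $\mathrm{OPT}$ in terms of $W$ and $R$. The second bounds $R$ in terms of $W$.

### 3.1 Proof Template: Closed Roscas

In this subsection the rosca is closed and types may be arbitrarily correlated. Both steps rest on the fact that changing a losing bid goes unnoticed.

**Lemma 1.** *Suppose participant $i$ deviates. The equilibrium run and the deviating run can be coupled with the following property. If they share the history $H_t$, if $t<\tau_i$, and if $i$'s new bid either equals their equilibrium bid or is below $p_t$, then they share $H_{t+1}$. Here $\tau_i$ and $p_t$ refer to the equilibrium run.*

*Proof.* Given the same history, the rivals submit the same bids. If $i$'s bid is unchanged, use the same draw in both runs.

Suppose instead that the new bid is below the highest rival bid. If some rival was shortlisted in the equilibrium run, then that rival stays shortlisted, the shortlist does not grow, and the price is unchanged. So each rival is at least as likely to win as before. We can therefore couple the draws so that a rival who wins in the equilibrium run also wins in the deviating run, at the same price. Finally, use the same randomness for the next list. ∎

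**Lemma 2.** *In every equilibrium of a closed rosca, $(1-1/e)(\mathrm{OPT}-W)\le W+R$.*

*Proof.* Let $i$ draw $\alpha$ once and bid $\alpha v_i^s$ in every round $s$. This never yields negative utility. Write $t=t_i^*(\theta)$, and suppose that $t<\tau_i$ and $\alpha v_i^t>p_t$.

Let $s\le t$ be the first round with $\alpha v_i^s\ge p_s$. Since $v_i^s\ge v_i^t>0$, the inequality is strict almost surely. By Lemma 1 the two runs share $H_s$. Hence $i$ wins round $s$ and earns at least $(1-\alpha)v_i^s\ge(1-\alpha)v_i^t$.

By (1), the equilibrium utility of $i$ is therefore at least
$$\mathbb E\Big[\mathbf 1\{t<\tau_i\}\big((1-1/e)v_i^t-p_t\big)\Big]\ \ge\ \mathbb E\big[(1-1/e)(v_i^t-v_i^{\tau_i})-p_t\big],$$
where we use $v_i^t\le v_i^{\tau_i}$ when $t\ge\tau_i$. Sum over $i$, noting that $i\mapsto t_i^*$ is a bijection. ∎

**Lemma 3.** *In every equilibrium of a closed rosca, $R\le eW$.*

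*Proof.* Fix $t$. Let $i$ follow the equilibrium before round $t$ and bid $0$ from then on. If $\tau_i<t$, nothing changes. Otherwise, in each round $s$ with $t\le s<\tau_i$, the bid $0$ is below $p_s$ or equals $i$'s equilibrium bid. By Lemma 1, $i$ collects the same rebates before round $\tau_i$, and earns at least $0$ afterwards. The deviation is not profitable, so
$$\mathbb E\Big[\mathbf 1\{\tau_i\ge t\}\Big(v_i^{\tau_i}-p_{\tau_i}+\frac1m\sum_{s>\tau_i}p_s\Big)\Big]\ge0.$$
Summing over $i$ gives $R_t\le W+\frac1m\sum_{s>t}R_s$. Backward induction yields $R_t\le(1+1/m)^{n-t}W$. In particular, $R\le(1+1/m)^mW\le eW$. ∎

Combining Lemmas 2 and 3 gives our first guarantee.

**Theorem 1.** *For every lottery size and every prior, each equilibrium of a closed first-price rosca satisfies*
$$\mathrm{OPT}\le\Big(1+\frac{e(e+1)}{e-1}\Big)W.$$
*In particular, the PoA is below $6.89$.*

### 3.2 Open Roscas

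For the rest of Section 3, the rosca is open, types are independent, and an equilibrium is fixed. Rivals can now react to a losing bid, so Lemma 1 fails. The first step survives through the bluffing deviation of Syrgkanis and Tardos (2012). Abebe et al. (2022) use the same inequality, and we include a proof in Appendix B.

**Lemma 4.** $(1-1/e)\,\mathrm{OPT}\le W+2R$.

For the second step we use deviations that are safe however the rivals react. For $i\in A_t$, let $U_i^t$ be the utility that $i$ realizes in rounds $t,\dots,n$. Let $o_i^t$ be the highest rival bid in round $t$, or $0$ if there is no rival.

**Lemma 5.**

**a.** *If $B$ is an event determined by $(\theta_i,H_t)$ on which $i\in A_t$, then $\mathbb E[\mathbf 1_B\,(U_i^t-o_i^t/m)]\ge0$.*

**b.** $\mathrm{OPT}\le\sum_i\mathbb E[v_i^1]\le nW$.

*Proof.* For (a), let $i$ bid $0$ from round $t$ onward whenever $B$ occurs. They receive $o_i^t/m$ in round $t$ and never pay anything.

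For (b), let $i$ bid $mv_i^1/n$ in round $1$ and $0$ afterwards. Winning round $1$ earns at least $v_i^1/n$, and losing it brings a rebate of at least $v_i^1/n$. Summing over $i$ gives the second inequality. The first holds because values are non-increasing. ∎

The participants in $A_t$ make all remaining payments, but a fraction $(t-1)/m$ of each payment leaks to earlier winners. That is,
$$\sum_{i\in A_t}U_i^t=\sum_{s\ge t}y_s-\frac{t-1}{m}\sum_{s\ge t}p_s. \tag{2}$$
This leakage limits how long high prices can last.

**Lemma 6.** *For $1\le k<n$, we have $R_{k+1}\le mW/k$. Moreover, $R\le\big(2+\sqrt{\pi m/2}\big)W$.*

*Proof.* Each of the $n-t$ losers of round $t$ has $o_i^t=p_t$. Apply Lemma 5a with $B=\{i\in A_t\}$, sum over $i$, and use (2). With $R_{n+1}=0$, this gives
$$(n-t)(R_t-R_{t+1})+(t-1)R_t\le mW.$$
Taking $t=k+1$ proves the first claim. Rearranging gives $R_t\le W+\big(1-\frac{t-1}m\big)R_{t+1}$, so
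$$R\le W\sum_{l=0}^{n-1}\prod_{j=0}^{l-1}\Big(1-\frac jm\Big)\le W\Big(1+\sum_{l\ge1}e^{-(l-1)^2/(2m)}\Big)\le W\Big(2+\sqrt{\pi m/2}\Big).\qquad∎$$

### 3.3 Limiting the Lottery

Lemma 6 does not use the lottery size. When $d$ is small, a high price requires someone to run a real risk of paying it. Few participants can run that risk in one round, and the rest collect rebates while they wait. We show that these rebates must be covered by the welfare.

Conditional on $H_t$, the types remain independent. This follows by induction on $t$, because each disclosed bid is a function of one type and the earlier history, while lists and draws use fresh randomness. Hence the probability that $i$ wins round $t$, given $(\theta_i,H_t)$, depends only on $H_t$ and $b_i^t$. Call it $q_i^t$.

**Definition 3.** Participant $i\in A_t$ is *exposed* in round $t$ if $q_i^t\ge1/(2d)$. Let $X_t$ be the number of pairs $(i,s)$ with $s\le t$ such that $i$ is exposed in round $s$, and let $X_0=0$.

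Participant $i$ knows whether they are exposed when they bid. Since bids are disclosed, $X_{t-1}$ is determined by $H_t$.

**Lemma 7.** $\mathbb E[\,p_t\,\mathbf 1\{\text{the winner of round }t\text{ is not exposed}\}\mid H_t]\le\frac12\,\mathbb E[p_t\mid H_t]$.

*Proof.* Condition on $H_t$. A bidder's *key* is the pair consisting of their bid and their priority. Order keys lexicographically, with earlier places on the list counting as larger. Let $\kappa$ be the smallest key on the shortlist, and let $F(x)=\Pr[\kappa\le x]$.

Suppose the bid $b$ gives participant $i$ the key $x$. In any bid profile with $\kappa\le x$, replacing $i$'s bid by $b$ puts $i$ on the shortlist, because $b$ is at least the highest bid and fewer than $d$ keys exceed $\kappa$. So the bid $b$ wins with probability at least $F(x)/d$.

The winner's key is at least $\kappa$. An unexposed winner therefore implies $F(\kappa)<1/2$. This event has probability at most $1/2$ and consists of the lowest values of $\kappa$. As $p_t$ is a non-decreasing function of $\kappa$, the event carries at most half of the expected price. ∎

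**Lemma 8.** *For every integer $k$ with $1\le k\le n/8$,*
$$R-R_{k+1}\le4W+\frac{32}{n}\,\mathbb E[X_kY].$$

*Proof.* Assign each round $t\le k$ to *epoch* number $\lfloor8X_{t-1}/n\rfloor$. At most $1+8X_k/n$ epochs are nonempty. It thus suffices to prove, for the epoch $I$ with any fixed number, that
$$\mathbb E\Big[\sum_{t\in I}p_t\Big]\le4\,\mathbb E\big[\mathbf 1\{I\ne\emptyset\}\,Y\big]. \tag{3}$$
When $I$ is nonempty, it is an interval $\{S,\dots,S'-1\}$. The events $\{t\in I\}$, $\{S=t\}$ and $\{S'=t\}$ are determined by $H_t$.

For $i\in A_S$, let $T_i$ be the first round $t\in\{S,\dots,S'\}$ such that $i\in A_t$ and either $i$ is exposed in round $t$ or $t=S'$. If there is no such round, then $i$ wins during $I$ while unexposed, and we set $T_i=\infty$. The event $\{T_i=t\}$ is determined by $(\theta_i,H_t)$.

On every run with $I\neq\emptyset$, each $i\in A_S$ satisfies
$$
\begin{aligned}
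U_i^S\ \ge\ &\sum_{t\in I}\frac{p_t}{m}\,\mathbf 1\{i\in A_{t+1},\ t\le T_i\}\ -\ \sum_{t\in I}p_t\,\mathbf 1\{i\text{ wins round }t\text{ unexposed}\}\\
&+\ \mathbf 1\{T_i<\infty\}\big(U_i^{T_i}-o_i^{T_i}/m\big).
\end{aligned}\tag{4}
$$
To see this, suppose first that $T_i=\infty$. Then the right side counts $i$'s payment and the rebates received before it, and omits only nonnegative terms. If $T_i<\infty$, then $U_i^S$ equals $U_i^{T_i}$ plus the rebates from rounds $S,\dots,T_i-1$. The first sum contains at most one further term, from round $T_i$, and that term equals $o_i^{T_i}/m$.

Now sum (4) over $i\in A_S$ and take expectations on the event $I\ne\emptyset$.

- By (2), the left side sums to at most $Y$.
- For $t\in I$, at most $X_{t-1}-X_{S-1}<n/8$ participants have $T_i<t$, while $|A_{t+1}|\ge7n/8$. So the first term sums to at least $\frac34\sum_{t\in I}p_t$.
- By Lemma 7, the subtracted term has total expectation at most $\frac12\mathbb E[\sum_{t\in I}p_t]$.
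- By Lemma 5a, applied to each event $\{T_i=t\}$, the last term has nonnegative expectation.

Together these give (3). ∎

On average, at most $2d$ participants are exposed per round. The number of exposures may be correlated with welfare, but it is concentrated enough that this costs little. We prove the following in Appendix B.

**Lemma 9.** *For $1\le k\le n$, we have $\mathbb E[X_kY]\le(6dk+ne^{-dk})\,W$.*

**Theorem 2.** *With independent types, every equilibrium of an open first-price rosca with lottery size $d$ satisfies*
$$\mathrm{OPT}\le\min\{144\sqrt d,\ 4\sqrt n+8\}\cdot W.$$

*Proof.* Lemmas 4 and 6 give $\mathrm{OPT}\le\frac e{e-1}(5+\sqrt{2\pi m})W\le(4\sqrt n+8)W$.

For the other bound, Lemma 5b covers $n<64$. For $n\ge64$, take $k=\lfloor n/(8\sqrt d)\rfloor$. Then $1\le k\le n/8$ and $k\ge n/(16\sqrt d)$, so $dk\ge4$. Lemmas 6, 8 and 9 give
$$R\le\Big(4+\frac{192\,dk}{n}+32e^{-dk}+\frac mk\Big)W\le(5+40\sqrt d)\,W.$$
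By Lemma 4, $\mathrm{OPT}\le\frac{e}{e-1}(11+80\sqrt d)\,W\le144\sqrt d\,W$. ∎

## 4 Bidding Bubbles

We now show that Theorem 2 is tight up to a constant factor. The instance has full information and values in $\{0,1\}$. The equilibrium works for any choice of priority lists.

**Example 1.** Participants $1,\dots,K$ are *borrowers*. Borrower $j$ has value $1$ in rounds $t\le j$ and value $0$ afterwards. The other $n-K$ participants are *savers*, with value $0$ in every round. Serving borrower $j$ in round $j$ gives $\mathrm{OPT}=K$.

In our equilibrium, savers take the first $K-r$ pots at price $1$, and only the last $r$ borrowers are served in time. Those borrowers pay a high price, and the resulting rebates repay the savers for the money lost in the bubble. If a saver stops bidding, prices collapse and the rebates disappear. Enforcing behavior by a choice among continuation equilibria is a classical device (Benoît and Krishna 1985). Here the lottery makes the required reward very small.

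### 4.1 Strategies

Fix positive integers $g,D,K,r$ and a real number $\delta$ such that
$$n=K+gD,\qquad D\le d,\qquad r<K\le n/4,\qquad 2/m\le\delta\le1/2. \tag{5}$$
Let $k=K-r$ and $\varepsilon=2^{-K}\delta$. Split the savers into $g$ groups of size $D$. The groups take turns being *on duty* in rounds $1,\dots,k$, in cyclic order. Since $k\le gD$, no group has more than $D$ turns.

Borrower $j$ is *live* in round $t$ if $j\in A_t$ and $t\le j$. The *candidate* is the live borrower with the smallest index. In a *sale at price $z$ with margin $\eta$*, the candidate bids $z$, the remaining saver with the smallest index bids uniformly in $[z-\eta,z]$, and everyone else bids $0$. Such a saver exists in every round $t\le K$. The random bid is a standard way to support a price without a tie (Blume 2003).

Play starts in the first of three phases.

- **Bubble** (rounds $1,\dots,k$). The remaining on-duty savers bid $1$, and everyone else bids $0$. If all of those savers bid exactly $1$ and one of them wins, the bubble continues, with collection starting after round $k$. Otherwise, calm starts.
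- **Collection** (rounds $k+1,\dots,K$). Each round is a sale at price $1-\delta$ with margin $\delta/2$. Calm starts if the candidate loses, and in any case after round $K$.
- **Calm** (all remaining rounds). If no borrower is live, everyone bids $0$. Otherwise the round is a sale at price $z$ with margin $z/2$. Initially $z=\varepsilon$. The price doubles after any round in which the candidate bids below $z$ and loses, and is otherwise unchanged.

The phase is determined by the public history because the rosca is open.

### 4.2 Equilibrium Analysis

We verify the last two phases in Appendix B.

**Lemma 10.** *Under (5), no participant has a profitable one-round deviation during collection or calm. A participant who is not a live borrower when calm starts earns at most $\delta/m$ from that phase.*

Consider a bubble round $t$ and a group of savers. Let $L=k-t+1$ be the number of bubble rounds left, including round $t$. Let $\ell$ be the number of those rounds in which the group is on duty, and let $D'$ be the number of its members who have not yet won.

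**Lemma 11.** *Suppose that (5) holds and that, for every bubble round and every group,*
$$L+r(1-\delta)-\frac{n\ell}{D'}\ \ge\ 1+\delta. \tag{6}$$
*Then the strategies form a subgame-perfect equilibrium with $\mathrm{OPT}/W=K/r$.*

*Proof.* The game has finitely many rounds and observed actions, so it suffices to check one-round deviations. By Lemma 10, only the bubble remains.

Since $D\le d$, all remaining on-duty savers are shortlisted. A remaining saver thus wins during the rest of the bubble with probability $\ell/D'$. Doing so costs a payment of $1$ and a forgone rebate of $1/m$, or $n/m$ in total. The saver's expected continuation utility is therefore
$$\frac1m\Big(L+r(1-\delta)-\frac{n\ell}{D'}\Big)\ \ge\ \frac{1+\delta}{m}.$$
An on-duty saver who bids anything other than $1$ earns at most $1/m$ in the current round. Calm then starts and adds at most $\delta/m$, so the deviation does not help.

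Now consider a borrower or an off-duty saver. Their continuation utility is at least $1/m$: for a saver this was just shown, and a borrower receives the current rebate and never pays more than their value. If they deviate and lose, an on-duty saver still wins at price $1$, and their continuation utility is unchanged. If they deviate and win, they pay at least $1$ for a value of at most $1$, and calm starts. This earns at most $\delta/m$.

On the equilibrium path, exactly the borrowers $k+1,\dots,K$ win by their deadlines. Hence $W=r$. ∎

**Theorem 3.** *An open first-price rosca with lottery size $d$ has a full-information instance and a subgame-perfect equilibrium such that:*

**a.** *$\mathrm{OPT}/W=(\lfloor\sqrt n\rfloor-1)/2$, if $d=n\ge16$;*

**b.** *$\mathrm{OPT}/W\ge\sqrt d/22$, if $484\le d\le n$.*

*Proof.* For (a), take $K=\lfloor\sqrt n\rfloor-1$, $r=2$, $g=1$, $D=n-K$ and $\delta=1/(2K)$. Since $K\ge3$ and $n\ge(K+1)^2$, condition (5) holds. In a round $t\le K-2$, we have
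$$\ell=L=K-1-t,\qquad D'=n-K-t+1\ge n-2K+3>K^2.$$
The left side of (6) is therefore
$$2-\frac1K-\frac{(K-1)^2-t^2}{D'}\ \ge\ 2-\frac1K-\frac{K(K-2)}{K^2}\ =\ 1+\frac1K\ \ge\ 1+\delta.$$

For (b), take $g=\lceil n/d\rceil\le2n/d$, $r=15g$ and $\delta=1/2$. Let $K$ be the integer in $[\sqrt{gn},\sqrt{gn}+g)$ for which $g$ divides $n-K$, and let $D=(n-K)/g\le d$. As $\sqrt{g/n}<1/10$, we have $K\le1.1\sqrt{gn}\le n/4$. Also,
$$\frac Kr\ \ge\ \frac{\sqrt{n/g}}{15}\ \ge\ \frac{\sqrt{d/2}}{15}\ >\ \frac{\sqrt d}{22}\ \ge\ 1.$$
So (5) holds and the ratio is as claimed.

It remains to check (6). The groups rotate and $k+g\le K$, so
$$g\ell\le L+g\le K,\qquad gD'\ge gD-k-g\ge n-2K.$$
It follows that
$$\frac{n\ell}{D'}\le g\ell\Big(1+\frac{2K}{n-2K}\Big)\le L+g+\frac{4K^2}{n}\le L+6g.$$
The left side of (6) is thus at least $7.5g-6g\ge1+\delta$. ∎

The PoA is always at least $1$, so Theorems 2 and 3 determine its order for every lottery size.

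**Corollary 1.** *For independent types, the PoA of open first-price roscas is $\Theta(\sqrt d)$, uniformly over $1\le d\le n$. The same holds when restricted to full information and subgame-perfect equilibria.*

## 5 Discussion and Conclusion

With independent types, a first-price rosca that discloses all bids has a constant price of anarchy if it breaks ties by an announced order. So does a rosca that draws lots but hides losing bids. Combining disclosure with a full lottery raises the price of anarchy to $\Theta(\sqrt n)$. The lottery spreads the cost of overbidding across many members, and disclosure lets the group see who stops bidding. Rebates are essential as well. Without them, sequential first-price auctions with independent unit-demand bidders have a constant price of anarchy under any disclosure rule (Syrgkanis and Tardos 2012).

Several questions remain. First, we have not optimized constants. The leading constant for the full lottery lies between $1/2$ and $4$, and the bound of $144$ for $d=1$ is likely far from tight.

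Second, Theorem 2 uses independence. Correlated private signals might let participants imitate a lottery even when ties are broken by seniority. We do not know the price of anarchy of open roscas in that setting.

Finally, our bubbles are worst-case equilibria that need considerable coordination. We do not claim that they survive refinements beyond subgame perfection, or that they occur in practice. Savers in a bubble bear substantial risk, so it would be useful to know how much risk aversion is needed to rule bubbles out.

## References

Abebe, R.; Eck, A.; Ikeokwu, C.; and Taggart, S. 2022. An Algorithmic Introduction to Savings Circles. In *AAAI*. arXiv:2203.12486.

Azar, Y.; Feldman, M.; Gravin, N.; and Roytman, A. 2015. Liquid Price of Anarchy. arXiv:1511.01132.

Benoît, J.-P.; and Krishna, V. 1985. Finitely Repeated Games. *Econometrica* 53(4).

Besley, T.; Coate, S.; and Loury, G. 1993. The Economics of Rotating Savings and Credit Associations. *American Economic Review* 83(4).

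Blume, A. 2003. Bertrand without Fudge. *Economics Letters* 78(2).

Feldman, M.; Lucier, B.; and Syrgkanis, V. 2013. Limits of Efficiency in Sequential Auctions. In *WINE*. arXiv:1309.2529.

Hubbard, T. P.; Paarsch, H. J.; and Wright, W. M. 2014. Hụi: A Case Study of a Sequential Double Auction of Capital. Working paper.

Klonner, S. n.d. Understanding Chit Funds: Price Determination and the Role of Auction Formats in Rotating Savings and Credit Associations. Working paper, Yale University.

Kovsted, J.; and Lyk-Jensen, P. 1999. Rotating Savings and Credit Associations: The Choice between Random and Bidding Allocation of Funds. *Journal of Development Economics* 60(1).

Narayan, V. V.; Prebet, E.; and Vetta, A. 2019. The Declining Price Anomaly Is Not Universal in Multi-Buyer Sequential Auctions (but Almost Is). arXiv:1905.00853.

Paes Leme, R.; Syrgkanis, V.; and Tardos, É. 2012. Sequential Auctions and Externalities. In *SODA*. arXiv:1108.2452.

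Syrgkanis, V.; and Tardos, É. 2012. Bayesian Sequential Auctions. In *EC*. Corrected version: arXiv:1206.4771.

Syrgkanis, V.; and Tardos, É. 2013. Composable and Efficient Mechanisms. In *STOC*.

## Appendix A: Further Related Works

Economic studies of bidding roscas mostly solve for particular equilibria. Kovsted and Lyk-Jensen (1999) compare bidding with random allocation. Hubbard, Paarsch, and Wright (2014) construct a Bayes-Nash equilibrium of a first-price rosca with symmetric independent values and apply it to field data. Klonner (n.d.) uses information revelation to explain price differences between sealed-bid and oral roscas.

The closest work is that of Abebe et al. (2022), who build on the smoothness framework of Syrgkanis and Tardos (2013). Their Lemma 4 and Theorem 3 are the payment and welfare bounds described in our introduction. Our Lemma 3 has the same compounding of rebates as their Lemma 4, but applies it to expected sums of payments. Their Bayesian guarantees for sequential roscas assume both independent values and no overbidding.

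For sequential first-price auctions without rebates, Paes Leme, Syrgkanis, and Tardos (2012) bound the pure price of anarchy by $2$ for unit-demand bidders. Syrgkanis and Tardos (2012) obtain $2e/(e-1)$ for independent private values. They also handle correlated types in single-parameter settings, using the fact that changes to undisclosed losing bids go unnoticed. Our Lemmas 1 and 2 adapt that idea to values that decline over time. Feldman, Lucier, and Syrgkanis (2013) use the threat of competition for late items to prove a linear lower bound. Their construction includes additive bidders, whereas every rosca participant has unit demand.

Tie-breaking is known to matter in other auctions. Azar et al. (2015) show that random tie-breaking can make the liquid price of anarchy linear in simultaneous auctions with budgets. Narayan, Prebet, and Vetta (2019) study its effect on price paths in sequential auctions. Our participants have no budgets, and the loss arises from redistribution.

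## Appendix B: Missing Proofs

### B.1 Proof of Lemma 4

Participant $i$ draws an independent copy $\theta'$ of the type profile, and sets $t=t_i^*(\theta_i,\theta'_{-i})$ and $v=v_i^t$. Before round $t$, they play the equilibrium strategy of type $\theta_i'$. If they have not yet won, they bid $\alpha v$ in round $t$ and $0$ afterwards.

Compare this with the equilibrium run at the profile $(\theta_i',\theta_{-i})$. Let $p_s'$ denote its prices and $\tau_i'$ the round in which $i$ wins. By independence, this run has the equilibrium distribution and is independent of $(t,v)$. Couple the two runs so that they agree before round $t$ and have the same rival bids in round $t$.

If $\tau_i'<t$, the deviation earns at least $v-p'_{\tau_i'}$, since values are non-increasing. Otherwise, the rival bids in round $t$ are at most $p_t'$. By (1), the deviation then earns at least $(1-1/e)v-p_t'$ in expectation over $\alpha$. So $i$'s equilibrium utility is at least
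$$(1-1/e)\,\mathbb E\big[v_i^{t_i^*}\big]-\sum_s\Pr[t_i^*=s]\,\mathbb E[p_s]-\mathbb E[p_{\tau_i}].$$
Since $\sum_i\Pr[t_i^*=s]=1$ for every $s$, summing over $i$ gives $W\ge(1-1/e)\,\mathrm{OPT}-2R$. ∎

### B.2 Proof of Lemma 9

Each round has one winner, so $\sum_{j\in A_t}\mathbb E[q_j^t\mid H_t]=1$. By Markov's inequality, the conditional probabilities of exposure in round $t$ sum to at most $2d$.

Fix $i$. Given $(H_t,\theta_i)$, the exposure indicators of the other participants are independent and have the same distribution as given $H_t$ alone. Participant $i$ adds at most one exposure. Therefore
$$\mathbb E\big[e^{X_t-X_{t-1}}\mid H_t,\theta_i\big]\le e\cdot e^{2d(e-1)}\le e^{5d}.$$
Iterating gives $\mathbb E[e^{X_k}\mid\theta_i]\le e^{5dk}$.

We have $X_k\le6dk+e^{X_k-6dk}$ and $Y\le\sum_iv_i^1$. Since $v_i^1$ is determined by $\theta_i$,
$$\mathbb E[X_kY]\ \le\ 6dk\,W+\sum_i\mathbb E\big[v_i^1\,e^{X_k-6dk}\big]\ \le\ 6dk\,W+e^{-dk}\sum_i\mathbb E[v_i^1].$$
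Lemma 5b completes the proof. ∎

### B.3 Proof of Lemma 10

If no borrower is live, all remaining values are $0$ and everyone bids $0$. A positive bid then only loses money.

Consider a sale at price $z$ with margin $\eta$, in either phase. A non-candidate who changes their bid and still loses changes nothing. In particular, the randomizing saver is indifferent among all bids below $z$. The candidate gains nothing by bidding above $z$. A candidate who bids $z-x$ with $x>0$ loses with probability $\min\{1,x/\eta\}$, and otherwise saves $x$ and faces the same continuation. It therefore suffices to check two conditions:

1. A non-candidate gains nothing by winning at a price of at least $z$.
2. A candidate who underbids and loses is worse off by at least $\eta$ than by following the strategy.

Let $s\ge1$ be the number of live borrowers. Their deadlines are distinct, so under the strategies they win the next $s$ rounds in order, each in time and at price $z$. All later prices are $0$. The continuation utility is thus
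$$1-z+\frac{(s-1)z}{m}\quad\text{for a live borrower,}\qquad\frac{sz}{m}\quad\text{for anyone else.} \tag{7}$$
When calm starts, the second quantity is at most $K\varepsilon/m\le\delta/m$. This proves the lemma's second claim.

**Calm.** Sales occur only in rounds $t\le K$, so $z\le2^{K-1}\varepsilon\le1/4$.

For condition 1, a non-candidate's win leaves the sale price unchanged. A live deviator pays at least $z$ and leaves at most $s-1$ live borrowers. Any other deviator pays at least $z$ for no value and leaves at most $s$. Neither improves on (7).

For condition 2, the randomizing saver wins, the candidate receives at most $z/m$, and the price doubles. The other $s-1$ live borrowers have later deadlines and stay live. Since $1-2z\ge0$, the candidate earns at most
$$\frac zm+1-2z+\frac{2(s-1)z}{m},$$
whether or not their own deadline has passed. This falls short of (7) by $z(1-s/m)$, which is at least $z/2=\eta$ because $s\le n/4\le m/2$.

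**Collection.** In a collection round $t$, the live borrowers are exactly $t,\dots,K$, so the candidate's deadline is the current round.

For condition 1, a non-candidate's win starts calm. A live deviator then earns at most $\delta+\delta/m$. Such a deviator exists only when $s\ge2$, in which case (7) is at least $\delta+(1-\delta)/m\ge\delta+\delta/m$. Any other deviator earns at most $-(1-\delta)+\delta/m<0$.

For condition 2, a candidate who loses misses their deadline, and calm starts. They earn at most $(1-\delta)/m+\delta/m=1/m\le\delta/2$, while (7) is at least $\delta$. The loss is at least $\delta/2=\eta$. ∎
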